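# Lower bounds for Euclidean Mirror Descent with a common step-size on Cartesian products

Claude

*Autonomous unpublished manuscript*

**Abstract** Mirror Descent on a product of $N$ convex sets can use one step-size for all blocks, or a weighted step-size for each block. Luong, Parpas, Rueckert and Rustem showed that weighting improves the standard upper bound on the error. We study how much it improves the error itself. The worst case is taken over nonsmooth problems with Euclidean distances, given block diameters and Lipschitz constants, and unrestricted dimension. Each block has an interval of useful step-sizes, and on a logarithmic scale the weighted algorithm pays for the longest interval. We prove that a common step-size pays for the union of the intervals, even if it is chosen with full knowledge of the objective. Independent random step-sizes match this lower bound up to a factor polylogarithmic in the spread of the block scales. A predetermined deterministic schedule pays for the convex hull of the intervals, and cannot beat a constant step-size by more than an absolute factor. For fixed $N\ge2$ and equally important blocks of widely separated scales, the three optimal errors after $K$ iterations have orders $K^{-1/2}$, $K^{-1/(2N)}$ and $1$.

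**Keywords** Mirror Descent · Subgradient Projection · Lower Bounds · Random Step-sizes

## 1 Introduction

First order methods are attractive for large problems because each iteration is cheap. The number of iterations, however, depends on how the variables are scaled. When the variables fall into blocks of different sizes and sensitivities, a step that moves one block usefully may be far too long for another. One remedy is to give each block its own step-size. Another is to keep a single step-size and vary it over time. This paper compares the two. Consider the problem

$$\max_{x\in\mathcal X} f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_N, \tag{1}$$

under the following assumptions:

- Each $\mathcal X_i$ is a compact convex subset of a finite-dimensional normed space.
- The function $f$ is concave and attains its maximum $f^*$ at $x^*$.
- At each $x\in\mathcal X$, an oracle returns a subgradient $g$ of the concave function $f$, with $\|g_i\|_*\le L_i$ for every block.

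Luong, Parpas, Rueckert and Rustem [7] proposed a weighted variant of the Mirror Descent (MD) algorithm [2,4,8] for (1). Their Corollary 1 states that its optimality bound is at most that of basic MD, which uses a common constant step-size. That statement compares two upper bounds. It leaves open whether basic MD is actually slower, and whether better step-sizes could remove the need for weights.

We answer both questions for Euclidean distances. Our main result is a single objective on a product of balls that is hard for *every* sequence of positive common step-sizes. Its error bound is nearly attained by independent random step-sizes, and also by a deterministic adaptive rule. A second construction shows that a deterministic schedule fixed in advance gains at most a factor $52$ over a constant step-size. Both constructions use blocks of dimension $K+1$ for $K$ iterations. It follows that the guarantee for basic MD in [7] can be improved by an unbounded factor through step-sizes alone, while the weighted algorithm can remain ahead by a power of $K$.

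The closest earlier work is by Kelner et al. [5]. They minimize a sum of smooth, strongly convex, non-interacting functions by interleaving rare long steps with frequent short ones. Up to logarithms, their complexity is the product of the condition numbers of the components. They also give an accelerated method and a nearly matching lower bound when the decomposition is hidden. Our upper bound borrows their interleaving idea. Their schedule is predetermined and deterministic, and we show that such schedules fail for nonsmooth interacting blocks.

Altschuler and Parrilo [1] use independent random step-sizes to accelerate gradient descent on smooth, strongly convex, separable functions. Levy and Duchi [6] separate scalar from diagonal scaling for online gradient methods. There the loss may change in every round, whereas in (1) all subgradients must come from one function.

The next section recalls the two MD algorithms. Section 3 introduces step-size windows and proves the lower and upper bounds. In section 4, we evaluate the gain from weighting on two families of domains.

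## 2 Basic and weighted Mirror Descent algorithms

Let $\psi_i$ be differentiable and 1-strongly convex on $\mathcal X_i$, and let $\mathrm D_i(x,y)=\psi_i(x)-\psi_i(y)-\langle\nabla\psi_i(y),x-y\rangle$ be its Bregman distance. We assume that $L_i$ and $\Omega_i=\sup_{x,y\in\mathcal X_i}\mathrm D_i(x,y)$ are positive and finite. Put

$$d_i=\sqrt{2\Omega_i},\qquad w_i=L_id_i,\qquad \sigma_i=d_i/L_i .$$

We call $\sigma_i$ the *scale* of block $i$. For the Euclidean distance $\frac12\|x-y\|_2^2$, the number $d_i$ is the diameter of $\mathcal X_i$.

Given an iterate $x^k$ and its subgradient $g^k$, define for $\mu>0$

$$x_i^+(\mu)=\operatorname*{argmax}_{x\in\mathcal X_i}\ \langle g_i^k,x\rangle-\frac1\mu\,\mathrm D_i(x,x_i^k).$$

In the Euclidean case, this is the projection of $x_i^k+\mu g_i^k$ on $\mathcal X_i$. Basic MD sets $x_i^{k+1}=x_i^+(\mu_k)$ with a common step-size $\mu_k>0$. Weighted MD sets $x_i^{k+1}=x_i^+(\mu_k/\alpha_i)$ with weights $\alpha_i>0$. Throughout, $K\ge2$ and

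$$\mathrm{err}_K=f^*-\max_{k\le K}f(x^k).$$

**Theorem 1** [7] *With suitable constant step-sizes and weights, basic MD and weighted MD satisfy, respectively,*

$$\mathrm{err}_K\le\sqrt{\frac{\sum_iL_i^2\,\sum_id_i^2}{K}}\qquad\text{and}\qquad \mathrm{err}_K\le\frac{\sum_iw_i}{\sqrt K}. \tag{2}$$

We need the standard inequalities behind this theorem. Let $\rho_i^k=\langle g_i^k,x_i^*-x_i^k\rangle$ and $\bar\rho_i=\frac1K\sum_{k\le K}\rho_i^k$. Concavity of $f$ and strong convexity of $\psi_i$ give

$$\mathrm{err}_K\le\sum_i\bar\rho_i,\qquad \rho_i^k\le w_i . \tag{3}$$

The one-step inequality of MD [2,4] states that, for every $\mu>0$,

$$\mu\rho_i^k\le \mathrm D_i(x_i^*,x_i^k)-\mathrm D_i(x_i^*,x_i^+(\mu))+\tfrac12\mu^2L_i^2 . \tag{4}$$

Our lower bounds use *ball instances*, defined as follows:

- Each $\mathcal X_i$ is the Euclidean ball of radius $R_i=d_i/2$ about the origin of $\mathbb R^{K+1}$, with the Euclidean distance. The standard basis is $e_0,\dots,e_K$.
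- The objective is a minimum of finitely many affine *pieces*, whose gradients obey the bounds $L_i$.
- The oracle returns the gradient of one active piece. Ties may be broken in any way.

The lower bounds also cover averaging of the iterates, because they apply to

$$\mathrm{gap}_K=f^*-\max\{f(x):x\in\operatorname{conv}(x^1,\dots,x^K)\}\le\mathrm{err}_K .$$

*Remark 1.* The classical example [8] is $f(x)=\min_{1\le j\le K}\sum_iL_ix_{i,j}$, started at $x_i^1=R_ie_0$. Each step introduces at most one new index $j$, so some index vanishes in all blocks of $x^1,\dots,x^K$. Since $f^*\ge\sum_iL_iR_i/\sqrt K$, we obtain

$$\mathrm{gap}_K\ge\frac{\sum_iw_i}{2\sqrt K}$$

for all step-sizes and weights. Thus the second bound in (2) is sharp within a factor $2$.

## 3 Mirror Descent with a common step-size

### 3.1 Step-size windows

Suppose block $i$ may contribute an error $\varepsilon_i>0$. Inequality (4) suggests steps no longer than $\varepsilon_i/L_i^2$, with total length at least $d_i^2/\varepsilon_i$. We therefore define the *window*

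$$I_i(\varepsilon_i)=\Big(\frac{\varepsilon_i}{L_i^2},\frac{d_i^2}{\varepsilon_i}\Big)=\Big(\sigma_i\frac{\varepsilon_i}{w_i},\ \sigma_i\frac{w_i}{\varepsilon_i}\Big).$$

It is empty if $\varepsilon_i\ge w_i$, and otherwise contains $\sigma_i$. We measure sets of step-sizes by their logarithmic length $|U|=\int_U d\mu/\mu$. Taking infima over positive tolerances, let

$$\begin{aligned}
B_{\max}&=\inf\Big\{\textstyle\sum_i\varepsilon_i:\ \max_i|I_i(\varepsilon_i)|\le\ln K\Big\},\\
B_{\cup}&=\inf\Big\{\textstyle\sum_i\varepsilon_i:\ \big|\bigcup_iI_i(\varepsilon_i)\big|\le\ln K\Big\},\\
B_{\rm conv}&=\inf\Big\{\textstyle\sum_i\varepsilon_i:\ \big|\operatorname{conv}\bigcup_iI_i(\varepsilon_i)\big|\le\ln K\Big\}.
\end{aligned}$$

Clearly $B_{\max}\le B_\cup\le B_{\rm conv}$. Moreover, $B_{\max}=\sum_iw_i/\sqrt K$ is exactly the weighted bound in (2).

Let $r$ be the number of distinct values of $\lfloor\log_2\sigma_i\rfloor$. Then

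$$r\le\min\Big\{N,\ 2+\log_2\frac{\max_i\sigma_i}{\min_i\sigma_i}\Big\}.$$

The table summarizes the optimal worst-case error over Euclidean problems with given $L_i$ and $d_i$. Its first row comes from section 2. The other rows are proved below.

| Step-sizes | Lower bound | Upper bound |
|---|---|---|
| Weighted | $B_{\max}/2$ | $B_{\max}$ |
| Common, random (expected error) | $B_\cup/(128r^3)$ | $\frac52B_\cup$ |
| Common, deterministic and adaptive | $B_\cup/(128r^3)$ | $\frac{15}2B_\cup$ |
| Common, deterministic and predetermined | $B_{\rm conv}/52$ | $B_{\rm conv}$ |

### 3.2 Lower bound for arbitrary step-sizes

The construction combines a chain of differences, as in [9], with the unused coordinates of Remark 1. The unused coordinates limit the progress that one step can make in a block. The chain makes that progress destroy progress in the preceding block. We first treat equal tolerances.

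**Lemma 1** *Let $\varepsilon>0$ satisfy $|\bigcup_iI_i(\varepsilon)|\ge\ln K$. There is a ball instance with $x^1=0$ on which basic MD, for every sequence of positive step-sizes, has*

$$\mathrm{gap}_K\ge\frac{\varepsilon}{32N^2}.$$

*Proof* Choose a minimal subfamily of windows with the same union $U$. Renumber its blocks $1,\dots,n$ so that the windows $(a_s,b_s)=(\varepsilon/L_s^2,\ d_s^2/\varepsilon)$ have increasing left endpoints. By minimality, their right endpoints also increase. Removing the gaps from $(a_1,b_n)$ gives

$$\frac{b_n}{a_1}\prod_{s=2}^n\theta_s=e^{|U|}\ge K,\qquad \theta_s=\min\{1,b_{s-1}/a_s\}. \tag{5}$$

Write $x_s=R_s(y_s,v_s)$ with $y_s\in\mathbb R$ and $v_s\in\mathbb R^K$, and set $y_0=1$. Let

$$c=\frac1{4n},\qquad \Lambda=\frac{c\varepsilon}4,\qquad \Gamma_s=\frac{w_s}{c\varepsilon}.$$

The windows are nonempty, so $c\Gamma_s>1$. Define

$$f(x)=\Lambda\min_{1\le s\le n,\ 1\le j\le K}\big\{y_s-y_{s-1}+\Gamma_sv_{s,j}\big\}. \tag{6}$$

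In block $s$, the gradient of any piece has norm at most $2\Lambda\Gamma_s/R_s=L_s$. The point with all $y_s=1$ and all $v_s=0$ shows that $f^*\ge0$.

A step of size $\mu$ on piece $(s,j)$ acts as follows. It adds $h=c\mu/b_s$ to $y_s$ and $h\Gamma_s$ to $v_{s,j}$. If $s>1$, it also subtracts $c\mu/b_{s-1}$ from $y_{s-1}$. Projection then multiplies each block by a factor in $(0,1]$.

In particular, each $v_s$ stays nonnegative and has a coordinate that vanishes at all of $x^1,\dots,x^K$. Hence the returned piece always has $v_{s,j}=0$. Also, at every point in the convex hull of the iterates,

$$y_n\le\tfrac12\quad\Longrightarrow\quad \frac{f(x)}\Lambda=\min_s(y_s-y_{s-1})\le\frac{y_n-1}{n}\le-2c . \tag{7}$$

Since $2c\Lambda=\varepsilon/(32n^2)$, it suffices to prove that $y_n^k\le\frac12$ for all $k\le K$.

Suppose not, and consider the steps leading to the first violation. We measure progress by

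$$\Phi_s=\frac{b_s}{c}\max\{0,\ y_s-c\|v_s\|\}.$$

These potentials start at zero. They are nonnegative and positively homogeneous, so projection cannot increase them. Thus $\Phi_s$ can increase only during a step on some piece $(s,j)$. We establish two facts about such a step.

*(a) The increase of $\Phi_s$ is at most $\min\{\mu,a_s\}$.* Before projection, $y_s-c\|v_s\|$ changes by

$$h-c\Big(\sqrt{\|v_s\|^2+h^2\Gamma_s^2}-\|v_s\|\Big)\le h-c\Big(\sqrt{1+h^2\Gamma_s^2}-1\Big),$$

where we used $\|v_s\|\le1$. The right side is at most $h$. Put $\beta=1/(c\Gamma_s)=\varepsilon/w_s<1$. The Cauchy–Schwarz inequality gives

$$\sqrt{1+h^2\Gamma_s^2}\ge\sqrt{1-\beta^2}+\beta h\Gamma_s\ge1-\beta^2+h/c,$$

so the change is also at most $c\beta^2$. Multiplying the two bounds by $b_s/c$ gives $\mu$ and $b_s\beta^2=a_s$.

*(b) If $s>1$ and $\Phi_s$ increases, then $\Phi_{s-1}$ decreases by at least $\min\{\mu,b_{s-1}\}$.* Before projection, the new value of $y_s-c\|v_s\|$ is at most $y_s+h-ch\Gamma_s\le y_s$. An increase therefore requires $y_s>0$ before the step. The piece is active, so (7) gives $y_{s-1}>2c$, and hence $\Phi_{s-1}>b_{s-1}$. Subtracting $c\mu/b_{s-1}$ from $y_{s-1}$ lowers this potential by $\min\{\mu,\Phi_{s-1}\}$, which proves (b).

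Let $G_s$ be the sum of the positive increments of $\Phi_s$ over the steps considered. A nonnegative potential that starts at zero cannot lose more than it gains. Since $\min\{\mu,b_{s-1}\}\ge\theta_s\min\{\mu,a_s\}$, facts (a) and (b) yield

$$G_{s-1}\ge\theta_sG_s\quad(s\ge2),\qquad G_1\le(K-1)a_1 .$$

At the violation, $\Phi_n>(b_n/c)(\frac12-c)\ge b_n$, so $G_n\ge b_n$. Together with (5), this gives $K-1\ge K$, a contradiction. □

Blocks of similar scale can be made to move together. This replaces $N$ by $r$.

**Theorem 2** *For all positive $L_i,d_i$ and all $K\ge2$, there is a ball instance with $x^1=0$ on which basic MD, for every sequence of positive step-sizes, has*

$$\mathrm{gap}_K\ge\frac{B_\cup}{128\,r^3}.$$

*Proof* Partition the blocks into $r$ groups according to $\lfloor\log_2\sigma_i\rfloor$. To each group $G$, associate a merged block with

$$d_G^2=\sum_{i\in G}d_i^2,\qquad \sigma_G=\max_{i\in G}\sigma_i,\qquad L_G=d_G/\sigma_G .$$

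Since $\sigma_G/2<\sigma_i\le\sigma_G$ for $i\in G$, we have

$$w_G=L_Gd_G=\sum_{i\in G}w_i\frac{\sigma_i}{\sigma_G}>\frac12\sum_{i\in G}w_i .$$

Set $\varepsilon=B_\cup/(4r)$, and $\varepsilon_i=2\varepsilon w_i/w_G$ for $i\in G$. Then $I_i(\varepsilon_i)\subseteq I_G(\varepsilon)$ and $\sum_i\varepsilon_i<B_\cup$. The definition of $B_\cup$ forces $|\bigcup_GI_G(\varepsilon)|>\ln K$. Lemma 1 now supplies an objective $\tilde f$ on the merged balls with gap at least $\varepsilon/(32r^2)$.

Let $f$ be the composition of $\tilde f$ with the linear map $x_G=\sum_{i\in G}(d_i/d_G)x_i$. This map takes the original domain onto the merged domain, so the optimal values agree. A gradient $g_G$ becomes $g_i=(d_i/d_G)g_G$, whose norm is at most $d_i/\sigma_G\le L_i$.

Projection on a ball commutes with scaling both the point and the ball. By induction, every run on $f$ therefore satisfies $x_i^k=(d_i/d_G)x_G^k$, where $(x_G^k)$ is a run on $\tilde f$ with the same step-sizes. The two runs have the same gap. □

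*Remark 2.* The objective in Theorem 2 is fixed before the step-sizes. The bound thus covers line searches, Polyak steps, duality-gap rules and random rules. It even covers a sequence optimized offline for this particular objective.

### 3.3 Optimality bound for random and adaptive step-sizes

We next show that the union of the windows is also sufficient. Fix tolerances with $|\bigcup_iI_i(\varepsilon_i)|\le\ln K$. Call block $i$ *relevant* if $\varepsilon_i\le w_i/2$. By (3), every other block has $\bar\rho_i\le2\varepsilon_i$ for any step-sizes. We may therefore assume that a relevant block exists.

Let $(a_1,b_1),\dots,(a_n,b_n)$ now denote the connected components, in increasing order, of the union of the relevant windows. Define a distribution on their left endpoints by

$$q_1=1,\qquad q_{s+1}=q_s\frac{a_s}{b_s},\qquad \mathbb P(\mu=a_s)=\begin{cases}q_s-q_{s+1},&s<n,\\ q_n,&s=n.\end{cases} \tag{8}$$

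**Theorem 3** *Suppose $|\bigcup_iI_i(\varepsilon_i)|\le\ln K$.*

*(i) For any distances as in section 2, basic MD with independent step-sizes drawn from (8) satisfies $\mathbb E\,\mathrm{err}_K\le\frac52\sum_i\varepsilon_i$.*

*(ii) For Euclidean distances, a deterministic rule that chooses $\mu_k\in\{a_1,\dots,a_n\}$ after seeing $g^k$ satisfies $\mathrm{err}_K\le\frac{15}2\sum_i\varepsilon_i$. It needs no additional oracle calls.*

*Proof* Let $i$ be a relevant block whose window lies in $(a_s,b_s)$. Then $a_sL_i^2\le\varepsilon_i$ and $d_i^2\le\varepsilon_ib_s$. For $\mu$ drawn from (8), put

$$m_i=\mathbb E[\mu\mathbf 1_{\mu\le a_s}],\qquad V_i=L_i^2\,\mathbb E[\mu^2\mathbf 1_{\mu\le a_s}]+d_i^2\,\mathbb P(\mu>a_s).$$

Relevance gives $b_s/a_s\ge4$, so $m_i\ge a_sq_s/2=b_sq_{s+1}/2$. Hence $d_i^2q_{s+1}\le2\varepsilon_im_i$. We also have $\mathbb P(\mu>a_s)\le q_{s+1}$ and $1/K\le q_{n+1}\le q_{s+1}$. It follows that

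$$V_i\le3\varepsilon_im_i,\qquad d_i^2/K\le2\varepsilon_im_i . \tag{9}$$

For $\mu\le a_s$, we use (4). For $\mu>a_s$, we use only that the distance to $x_i^*$ can grow by at most $\Omega_i=d_i^2/2$. Averaging over $\mu$, with $x^k$ and $g^k$ fixed, gives

$$m_i\rho_i^k\le\mathrm D_i(x_i^*,x_i^k)-\mathbb E_\mu\mathrm D_i(x_i^*,x_i^+(\mu))+V_i/2 . \tag{10}$$

(i) Take expectations in (10) and sum over $k\le K$. The distances telescope, and (9) yields

$$\mathbb E\bar\rho_i\le\frac{d_i^2}{2Km_i}+\frac{V_i}{2m_i}\le\frac52\varepsilon_i .$$

The claim follows from (3).

(ii) We derandomize with a quadratic potential, in the manner of Blackwell [3]. The sums below run over relevant blocks. The map

$$\phi_i(x)=\Big(x-x_i^1,\ \frac{\|x-x_i^1\|^2}{2d_i}\Big)$$

is $\sqrt2$-Lipschitz on $\mathcal X_i$. Up to an additive constant, $\mathrm D_i(x_i^*,x)$ equals $\langle u_i,\phi_i(x)\rangle$, where $u_i=(x_i^1-x_i^*,\ d_i)$ has norm at most $\sqrt2d_i$. Define

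$$Z_i^1=0,\qquad Z_i^{k+1}=Z_i^k+\phi_i(x_i^+(\mu_k))-\mathbb E_\mu\phi_i(x_i^+(\mu)).$$

The rule chooses $\mu_k$ to minimize $\sum_i\|Z_i^{k+1}\|^2/m_i$.

We have $\|x_i^+(\mu)-x_i^k\|\le\min\{\mu L_i,d_i\}$. Under a random choice from (8), the increment of $Z_i$ would therefore have mean zero and second moment at most $2V_i$. The minimizing choice does at least as well as this average, so (9) gives

$$\sum_i\frac{\|Z_i^{K+1}\|^2}{m_i}\le6K\sum_i\varepsilon_i .$$

Summing (10) along the actual run yields

$$\bar\rho_i\le\frac52\varepsilon_i+\frac{\langle u_i,Z_i^{K+1}\rangle}{Km_i}.$$

By the Cauchy–Schwarz inequality and (9), the last terms sum to at most

$$\Big(\sum_i\frac{2d_i^2}{Km_i}\Big)^{1/2}\Big(\sum_i\frac{\|Z_i^{K+1}\|^2}{Km_i}\Big)^{1/2}\le\sqrt{24}\sum_i\varepsilon_i .$$

Since $\sqrt{24}<5$, inequality (3) completes the proof. □

### 3.4 Lower bound for predetermined step-sizes

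One might expect a periodic schedule with the frequencies (8) to work equally well. It does not, because an objective can be arranged to spend every long step on the blocks that need short ones. The next lemma provides the timing. It keeps a block on its boundary while the objective follows prescribed values.

**Lemma 2** *Let $0<\delta\le\frac12$ and $0\le q<K$. Suppose $h_1,\dots,h_q\ge2\delta$ and $0\le t_1<\dots<t_{q+1}\le\delta/16$. There are points $y^1=e_0,y^2,\dots,y^{q+1}$ in the unit ball of $\mathbb R^{K+1}$, and affine functions $\ell_1,\dots,\ell_{q+1}$ with unit gradients $\gamma_j$, such that:*

- *$y^{j+1}$ is the projection of $y^j+h_j\gamma_j$ on the unit ball;*
- *$\ell_l(y^l)=t_l$, and $\ell_j(y^l)>t_l$ whenever $j\ne l$;*
- *$\ell_j(0)\ge3\delta/4$ for every $j$.*

*Proof* Call an index $j\le q$ *large* if $h_j\delta>1$. For $j\le q+1$, let $j^-$ be the last large index that is at most $j$, or $1$ if there is none. Let $j^+$ be the first large index greater than $j$, or $q+1$ if there is none. Set

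$$\delta_j=\delta-2(t_{j^-}+t_{j^+})\in[3\delta/4,\ \delta].$$

Define recursively

$$\gamma_j=-\delta_jy^j+\sqrt{1-\delta_j^2}\;e_j,\qquad \ell_j(y)=t_j+\delta_j+\langle\gamma_j,y\rangle,$$

and let $y^{j+1}$ be the required projection.

By induction, $y^j$ is a unit vector in the span of $e_0,\dots,e_{j-1}$. Indeed, $\gamma_j$ is then a unit vector, and

$$\nu_j^2:=\|y^j+h_j\gamma_j\|^2=1-2h_j\delta_j+h_j^2\ge1 .$$

So $y^{j+1}$ is a unit vector, equal to $c_jy^j$ plus a multiple of $e_j$, where $c_j=(1-h_j\delta_j)/\nu_j$. It follows that $\ell_j(y^j)=t_j$. The bound on $\ell_j(0)$ is immediate.

If $j$ is not large, then $0\le c_j\le1$. If $j$ is large, we claim that $|c_j|\le\delta_j$. Note that $\nu_j\ge h_j-\delta_j$. When $c_j<0$, this gives

$$|c_j|\le\frac{h_j\delta_j-\delta_j^2}{h_j-\delta_j}=\delta_j .$$

When $c_j\ge0$, we have $1-h_j\delta_j\le\frac14$ and $\nu_j\ge1/(2\delta)$, so $c_j\le\delta/2\le\delta_j$.

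It remains to compare the pieces. For $l<j$, we have $\langle\gamma_j,y^l\rangle=-\delta_j\langle y^j,y^l\rangle\ge-\delta_j$. Hence $\ell_j(y^l)\ge t_j>t_l$. For $l>j$,

$$\langle\gamma_j,y^l\rangle=\frac{h_j-\delta_j}{\nu_j}\,c_{j+1}\cdots c_{l-1},$$

and the fraction lies in $[0,1]$.

If $\{j+1,\dots,l-1\}$ contains no large index, or at least two, this inner product is at least $-\delta^2$. Then $\ell_j(y^l)\ge3\delta/4-\delta^2>t_l$.

Otherwise the set contains exactly one large index $m$, and the inner product is at least $-\delta_m$. Here $j^+=m=m^-$ and $m^+\ge l$. Therefore

$$\ell_j(y^l)\ge t_j+\delta_j-\delta_m=t_j+2(t_{m^+}-t_{j^-})\ge t_j+2(t_l-t_j)>t_l .\qquad\square$$

**Theorem 4** *(i) If $|\operatorname{conv}\bigcup_iI_i(\varepsilon_i)|\le\ln K$, then basic MD with a suitable constant step-size satisfies $\mathrm{err}_K\le\sum_i\varepsilon_i$.*

*(ii) For every fixed sequence $\mu_1,\dots,\mu_{K-1}>0$, there is a ball instance with $x_i^1=R_ie_0$ on which basic MD has $\mathrm{gap}_K\ge B_{\rm conv}/52$.*

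*Proof* (i) All windows lie in some interval $(\tau,K\tau)$. Use the step-size $\tau$. For a nonempty window, (4) gives $\bar\rho_i\le d_i^2/(2K\tau)+\tau L_i^2/2\le\varepsilon_i$. For an empty window, $\bar\rho_i\le w_i\le\varepsilon_i$. Now apply (3).

(ii) We first choose a threshold between short and long steps. For $\tau>0$, let

$$\varepsilon_i(\tau)=\min\big\{w_i,\ \max\{\tau L_i^2,\ d_i^2/(K\tau)\}\big\}.$$

The corresponding windows lie in $(\tau,K\tau)$. Split the blocks into the fast set $F=\{i:\sigma_i\le\tau\sqrt K\}$ and its complement, the slow set $S$.

The excess $\varepsilon_i(\tau)-w_i/\sqrt K$ is nonnegative and continuous in $\tau$, and it vanishes where $i$ changes sets. The total excesses of $F$ and of $S$ are thus continuous. The first is zero for small $\tau$, and the second is zero for large $\tau$. Fix a $\tau$ at which they have a common value $E$. Then

$$B_{\rm conv}\le B_{\max}+2E .$$

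Remark 1 gives an instance with gap at least $B_{\max}/2$. It suffices to find one with gap at least $E/25$ when $E>0$, because $\max\{B_{\max}/2,\ E/25\}\ge B_{\rm conv}/52$. Choose $0<\eta_i\le\varepsilon_i(\tau)$ with $\sum_{i\in F}\eta_i=\sum_{i\in S}\eta_i=E$. Call step $k$ *short* if $\mu_k\le\tau$, and *long* otherwise.

*The slow blocks.* With $\beta_i=\eta_i/(10d_i)\le L_i$, define

$$p(x)=\frac E{200}+\sum_{i\in S}\beta_i(R_i-x_{i,0}).$$

Then $p(0)=11E/200$. Suppose the slow blocks follow the gradient of $p$ on short steps and stay fixed on long steps. Block $i$ then travels at most $K\tau\beta_i\le d_i/10$ in the direction $-e_0$, so projection has no effect. The resulting values $p_k$ satisfy

$$E/200=p_1\le\dots\le p_K\le3E/200,$$

and they increase strictly on short steps.

*The fast blocks.* Let $k_1<\dots<k_q$ be the long steps, and set $k_0=0$ and $k_{q+1}=K$. Choose $\zeta>0$ smaller than $E/200$ and than every positive increment of $(p_k)$. Put $T_j=p_{k_j}-\zeta/j$, so that

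$$0<T_1<\dots<T_{q+1}<E/64 .$$

For each $i\in F$, apply Lemma 2 with

$$\delta=\frac{\eta_i}{2w_i},\qquad h_j=\frac{\mu_{k_j}L_i}{R_i},\qquad t_j=\frac{4\delta T_j}{E}.$$

Its hypotheses hold because $\delta\le\frac12\min\{1,\tau/\sigma_i\}$ and $h_j>2\tau/\sigma_i$. Let $y_i^j$ be the resulting points and $\varphi_i$ the minimum of the resulting pieces. Define

$$H(x)=\sum_{i\in F}L_iR_i\,\varphi_i(x_i/R_i).$$

Since $\sum_{i\in F}L_iR_i\eta_i/(2w_i)=E/4$, we have $H(0)\ge3E/16$. When $x_i=R_iy_i^j$ for all $i\in F$, the function $H$ has the value $T_j$ and a unique active piece.

*The objective.* Let $f=\min\{p,H\}$, which is a ball instance. We claim that, for $k_{j-1}<k\le k_j$, the fast blocks are at $R_iy_i^j$ and the slow blocks are on the path described above. This holds for $k=1$, and we argue by induction.

If $k<k_j$, step $k$ is short and $p_k<p_{k+1}-\zeta\le T_j$. Only $p$ is active, so only the slow blocks move. If $k=k_j<K$, then $T_j<p_k$. Only $H$ is active, and the fast blocks move to $R_iy_i^{j+1}$. This proves the claim.

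Thus $f\le p\le3E/200$ on the convex hull of the iterates, while $f^*\ge f(0)=11E/200$. The gap is at least $E/25$. □

*Remark 3.* If all windows are nonempty and lie in $(\tau,K\tau)$, then $\sum_i\varepsilon_i$ is at least both $\tau\sum_iL_i^2$ and $\sum_id_i^2/(K\tau)$. It is hence at least their geometric mean, which is the first bound in (2). If some window is empty, then $\sum_i\varepsilon_i\ge\min_iw_i$. So once the first bound in (2) falls below $\min_iw_i$, no predetermined deterministic schedule improves it by more than a factor $52$ on Euclidean problems.

## 4 The gain from weighting

We now evaluate the bounds on two families of domains, with Euclidean distances throughout. Upper bounds hold for every problem with the stated parameters. Lower bounds hold on a suitable ball instance.

### 4.1 Blocks of equal importance

Let $w_i=1$ for all $i$, and let $\sigma_1\le\dots\le\sigma_N$. For a common tolerance $\varepsilon<1$, the windows are $(\sigma_i\varepsilon,\sigma_i/\varepsilon)$. Their union has length $\ln T(\varepsilon)$, where

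$$T(\varepsilon)=\frac1{\varepsilon^2}\prod_{i=2}^N\min\Big\{\frac{\sigma_i}{\sigma_{i-1}},\ \frac1{\varepsilon^2}\Big\}.$$

If $K\ge T(\varepsilon)$, Theorem 3 gives expected error at most $\frac52N\varepsilon$. If $K\le T(\varepsilon)$, Lemma 1 gives error at least $\varepsilon/(32N^2)$ for all common step-sizes. For fixed $N$ and small $\varepsilon$, the optimal iteration count with a common step-size therefore has order $T(\varepsilon)$, uniformly in the scales. Weighted MD needs order $\varepsilon^{-2}$.

**Corollary 1** *Let $N\ge2$, $w_i=1$ and $\sigma_{i+1}\ge K\sigma_i$ for all $i$. After $K$ iterations:*

- *weighted MD has error at most $NK^{-1/2}$;*
- *the optimal worst-case expected error with a common step-size lies between $K^{-1/(2N)}/(32N^2)$ and $\frac52NK^{-1/(2N)}$;*
- *every predetermined deterministic common schedule has worst-case error at least $(N-1)/52$.*

*Proof* The first claim is (2). The second follows from $T(K^{-1/(2N)})=K$. For the third, any two nonempty windows have a convex hull of length greater than $\ln K$. At least $N-1$ windows must therefore be empty, so $B_{\rm conv}\ge N-1$. Now apply Theorem 4. □

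### 4.2 Blocks of equal diameter

The separation does not require unequal diameters. One sensitive block among many ordinary ones is enough.

**Corollary 2** *Let $N=m+1$ with $2\le K\le m$. Let $d_i=1$ for all $i$, $L_1=m$, and $L_i=1$ for $i\ge2$. Up to absolute constants, the optimal worst-case error is $mK^{-1/2}$ with weights, $mK^{-1/4}$ with a random or adaptive common step-size, and $m$ with a predetermined deterministic common schedule.*

*Proof* Here $r=2$ and $B_{\max}=2m/\sqrt K$. The tolerances $\varepsilon_i=w_iK^{-1/4}$ produce two disjoint intervals, each of length $\frac12\ln K$. Hence $B_\cup\le2mK^{-1/4}$.

If $\sum_i\varepsilon_i<mK^{-1/4}$, then the first window and at least one other window strictly contain these two intervals. Hence $B_\cup\ge mK^{-1/4}$.

Finally, a convex hull of length at most $\ln K$ requires the first window, or all the others, to be empty. Thus $m\le B_{\rm conv}\le2m$. The table in section 3.1 gives the result. □

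## 5 Conclusion

For Euclidean distances, the comparison of upper bounds in [7] extends to a comparison of the algorithms themselves. Weighted step-sizes, arbitrary common step-sizes and predetermined deterministic schedules are governed by the longest window, the union of the windows and their convex hull, respectively. The last characterization holds within an absolute constant. The middle one holds within a factor $O(r^3)$, and we do not know whether this factor can be removed. The log-entropy distance on a closed simplex has $\Omega_i=\infty$ and is not covered by these results.
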